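# Convex Operators on Infinite-Dimensional Spaces: Prescribing the Set of Points Without Decrease Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The points at which the cone of decrease directions of a continuous convex operator is empty form its weakly efficient set. We ask which sets arise in this way. Let $X$ be a separable normed space, $C\subset X$ a closed convex set with more than one point, and $Y$ a Banach space ordered by a closed normal cone with nonempty interior. We prove that all weakly closed subsets of $C$ arise from operators $X\to Y$ if and only if the lineality space of $C$ has infinite codimension and either $\dim Y=\infty$ or $\dim C<\dim Y$. The operator can then be taken smooth, Lipschitz and strictly convex. In particular, every compact set arises when $X$ and $Y$ are infinite-dimensional. If $X$ is an infinite-dimensional Hilbert space and $Y=R\times X$ carries the Lorentz cone, all norm closed subsets of $C$ arise if and only if $C$ contains no ball of a closed affine subspace of finite codimension. Finally, for a separable Banach space $X$ and infinite-dimensional $Y$, all compact sets arise from coercive operators if and only if $X$ is not reflexive.

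**Key words:** Vector optimization, convex operator, decrease direction, weakly efficient set, inverse problem, reflexivity

**AMS Subject Classification:** 90C29, 90C48, 46B10

## 1. Introduction

Convexity is expected to give the solution set of an optimization problem a simple shape. With one criterion this set is convex. With several criteria it need not be, but connectedness, and often contractibility, survive under compactness assumptions. We refer to Peleg [1], Naccache [2], Warburton [3] and the account in [4]. For finitely many smooth strongly convex criteria on $R^n$ the solution set is a continuous image of a simplex [5].

Less is known without compactness. Linear fractional problems, which are not convex, can have solution sets with arbitrarily many components [6]. The authors of [7, Section 6.3] remark that they know no explicit convex problem with a disconnected solution set. An unbounded example is in fact easy to give: the criteria $(e^{-x}-y)_+$ and $(e^{-x}+y)_+$ on $R^2$ have the weakly efficient set $\{|y|\ge e^{-x}\}$. This does not tell us whether a convex problem can have exactly two solutions, or a circle of solutions, or a Cantor set of them.

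Topchishvili, Maisuradze and Ehrgott [8] studied the cone $K(F,x)$ of decrease directions of a convex operator $F$ on a normed space. They represented it by directional derivatives, under the standing assumption that it is nonempty. Our paper concerns the set

$$W(F)=\{x \mid K(F,x)=\emptyset\}$$

on which this assumption fails. For continuous convex $F$ it is the weakly efficient set. We ask which sets are of this form, and we decide, in three settings, when all subsets of a given convex set are. We know of no earlier treatment of this inverse question for convex operators. The closest results in spirit concern renormings with complicated sets of norm-attaining functionals, such as those of Kaufman [9].

Section 2 contains two obstructions and the basic constructions. In Section 3 we treat weakly closed sets in separable normed spaces, for every closed normal ordering cone with nonempty interior. One consequence is that two smooth strictly convex criteria on $\ell_2$ can have any closed subset of a line as their solution set. In Section 4 we treat norm closed sets in Hilbert space. There every separable complete metric space occurs up to homeomorphism. In Section 5 we show that, among separable Banach spaces, coercivity excludes such examples exactly in the reflexive ones.

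All spaces are real. We write $B_X$ for the closed unit ball of $X$, and $t_+=\max(t,0)$.

## 2. Preliminary Facts and Constructions

Throughout, $X$ is a normed space and $Y\ne\{0\}$ is a Banach space ordered by a closed convex normal cone $K$ with nonempty interior. We write $y\le y'$ if $y'-y\in K$, and $y\ll y'$ if $y'-y\in\operatorname{int}K$. Fix $e\in \operatorname{int}K$ and $r>0$ with $e+rB_Y\subset K$. Then

$$y\le r^{-1}\|y\|\,e,\quad \forall y\in Y. \tag{1}$$

The set $\Lambda=\{y^*\in K^*\mid y^*(e)=1\}$ is closed, convex and bounded. Its elements are positive on $\operatorname{int}K$. It separates the points of $Y$, because $K$ is closed and pointed.

**Definition 1.** An operator $F:X\to Y$ is *convex* if $F(\lambda x+(1-\lambda)x')\le\lambda F(x)+(1-\lambda)F(x')$ for all $x\neq x'$ and $\lambda\in(0,1)$. It is *strictly convex* if this holds with $\ll$.

**Definition 2** (see [8]). A vector $h$ is a *decrease direction* of $F$ at $x$ if there are $\varepsilon_0>0$, $y\in-\operatorname{int}K$ and a neighbourhood $U$ of $h$ such that $F(x+\varepsilon\bar h)-F(x)\le\varepsilon y$ for all $\varepsilon\in(0,\varepsilon_0)$ and $\bar h\in U$. These vectors form the cone $K(F,x)$.

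Part 1 of the next lemma is implicit in the proof of [8, Theorem 2].

**Lemma 1.** Let $F$ be continuous and convex.

1. $h\in K(F,x)$ if and only if $F(x+\tau h)\ll F(x)$ for some $\tau>0$.
2. If $h\in K(F,x)$, then $x-th\notin W(F)$ for all $t\ge0$.

**Proof.** Necessity in 1 is clear. If $F(x+\tau h)\ll F(x)$, then $F(x+\tau\bar h)\le F(x)-\delta e$ for some $\delta>0$ and all $\bar h$ near $h$. Convexity gives $F(x+\varepsilon\bar h)-F(x)\le-\varepsilon\delta e/\tau$ for $0<\varepsilon<\tau$. This proves 1. For $t>0$, convexity also gives

$$F(x)-F(x-th)\le (t/\tau)\,(F(x+\tau h)-F(x))\ll0 .$$

Thus $h\in K(F,x-th)$, which proves 2. q.e.d.

It follows that $K(F,x)$ is open and convex, and that $\{x\mid h\in K(F,x)\}$ is open for each $h$. Moreover, $W(F)$ is the closed set of those $x$ for which no $z$ satisfies $F(z)\ll F(x)$. If $F$ is strictly convex, then $x\in W(F)$ and $F(z)\le F(x)$ imply $z=x$. In that case $W(F)$ is also the efficient set.

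The next two lemmas give the obstructions.

**Lemma 2.** Let $M\subset X$ be a closed subspace of finite codimension, and let $p\neq0$ be a continuous seminorm on $M$. Then no translate of $W=\{x\in M\mid p(x)=1\}$ equals $W(F)$ for a continuous convex operator $F$.

**Proof.** Suppose the contrary. After a translation, $W(F)=W$. Write $X=M\oplus N$, with continuous projections $P$ onto $M$ and $Q$ onto $N$, and put

$$\Theta(x)=(p(Px)-1,\;Qx)\in R\times N .$$

Then $W=\Theta^{-1}(0)$. Fix $w\in W$, and let $S$ be a Euclidean sphere of radius $1/2$ about the origin of $R\times N$. The map $\iota(t,u)=(1+t)w+u$ satisfies $\Theta\circ\iota=\mathrm{id}$ on $S$. Hence the compact set $\Sigma=\iota(S)$ misses $W$. By Lemma 1 and a finite partition of unity, there is a continuous map $h:\Sigma\to X$ with $h(x)\in K(F,x)$.

Consider the seminorm $\nu(x)=p(Px)+\|Qx\|$. We claim that $\nu(h(x))>0$. Otherwise $h(x)\in M$ and $p(h(x))=0$. For small $\varepsilon>0$ the vector $h'=h(x)+\varepsilon(x-w)$ lies in $K(F,x)$, while $x-h'/\varepsilon=w-h(x)/\varepsilon\in W$. This contradicts Lemma 1.

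For $t\ge0$ define $H_t(\zeta)=\Theta(x-th(x))$, where $\zeta\in S$ and $x=\iota(\zeta)$. By Lemma 1 these maps do not vanish, and $H_0$ is the inclusion of $S$. By compactness, for large $t$ we have $\nu(x-th(x))>1$ on $\Sigma$. Then $H_t$ omits the half-line $(-\infty,0]\times\{0\}$, so it is linearly homotopic to the constant $(1,0)$ without passing through $0$. Thus $S$ is contractible in $(R\times N)\setminus\{0\}$, which is false, also when $N=\{0\}$. q.e.d.

In particular, a two-point set never occurs when $\dim X<\infty$.

**Lemma 3.** Let $\dim Y=m<\infty$, let $F$ be continuous and convex, and let $\Psi:X\to Y/Re$ be the composition of $F$ with the quotient map. If $x,x'\in W(F)$ and $\Psi(x)=\Psi(x')$, then $F(x)=F(x')$ and $[x,x']\subset W(F)$. Consequently, $W(F)$ is not a sphere of an $m$-dimensional affine subspace.

**Proof.** We have $F(x)-F(x')=te$, and $t=0$ because both points lie in $W(F)$. Every $z\in[x,x']$ satisfies $F(z)\le F(x)$, and so lies in $W(F)$. On a sphere of an $m$-dimensional affine subspace, $\Psi$ identifies two antipodal points by the Borsuk–Ulam theorem. Hence, if $W(F)$ contains the sphere, it contains its centre. q.e.d.

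Our constructions start from an operator $G$ whose weakly efficient set contains the prescribed set $W$.

**Lemma 4.** Let $\ell_k\in B_{X^*}$ and $0<\delta_k\le2^{-k}$ for $k\geq 1$, and put $\|x\|_0=\sum_k\delta_k|\ell_k(x)|$. Suppose that the $\ell_k$ separate the points of $X$, and that $W$ is closed in the topology which they generate. If $\dim Y=m<\infty$, suppose also that $\ell_k$ vanishes on $W$ for $k\ge m$. Then there are Lipschitz $C^\infty$ functions $q:X\to[0,\infty)$ and $a:X\to[0,1]$, and a linear operator $T:X\to Y$, such that:

1. $q$ is strictly convex, $|q(x)-q(x')|\le\|x-x'\|_0$, $\|Tx\|\le\|x\|_0$, and $b\circ T=0$ for some $b\in\Lambda$;
2. the operator $G=qe+T$ satisfies $W\subset W(G)$;
3. $a^{-1}(0)=W$, and $q/2+a$ is convex.

**Proof.** Let $I=\{1,2,\dots\}$ if $\dim Y=\infty$, and $I=\{1,\dots,m-1\}$ otherwise. Choose linearly independent elements $b_0$ and $b_k$, $k\in I$, of $\Lambda$. Let $b\in\Lambda$ be a finite or countable convex combination of them with all weights positive. The set

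$$V=\{y^*\mid b\pm ty^*\in\Lambda\text{ for some }t>0\}$$

is a linear space. Its elements vanish at $e$, and it contains the independent functionals $b_k-b_0$. The Gram–Schmidt biorthogonalization gives $y_k^*\in V$ and $y_k\in Y$, $k\in I$, with $y_i^*(y_k)=0$ for $i\ne k$ and $y_k^*(y_k)=1$. Replacing $y_k$ by $y_k-b(y_k)e$ and rescaling, we may assume that $b(y_k)=0$ and $\|y_k\|=1$.

For $k\in I$ choose $\eta_k\in(0,1]$ with $b\pm2^k\eta_ky_k^*\in\Lambda$. Then

$$b+\sum_{k\in I}t_ky_k^*\in\Lambda\quad\text{whenever } |t_k|\le\eta_k . \tag{2}$$

Put $\eta_k=1$ for $k\notin I$, $\gamma(t)=\sqrt{1+t^2}$, and

$$q(x)=\sum_{k\ge1}\eta_k\delta_k\gamma(\ell_k(x)),\qquad Tx=-\sum_{k\in I}\delta_k\ell_k(x)y_k. \tag{3}$$

All derivatives of $\gamma$ of positive order are bounded, and $|\gamma'|\le1$. So $q$ is $C^\infty$, and property 1 holds.

Let $w\in W$. Let $y^*$ be the functional (2) with $t_k=\eta_k\gamma'(\ell_k(w))$. Since $\gamma'(\ell_k(w))=\gamma'(0)=0$ for $k\notin I$, we have

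$$y^*(G(x))=\sum_{k\ge1}\eta_k\delta_k\big[\gamma(\ell_k(x))-\gamma'(\ell_k(w))\,\ell_k(x)\big].$$

Each term is minimal at $x=w$. This proves property 2.

Write $L_n=(\ell_1,\dots,\ell_n)$. The complement of $W$ is a union of countably many sets $L_{n_j}^{-1}(O_j)$, where $O_j$ is an open ball of $R^{n_j}$ or is empty. Take a $C^\infty$ function $\beta_j\ge0$ on $R^{n_j}$ which is positive exactly on $O_j$. The Hessian of $\sum_{k\le n_j}\eta_k\delta_k\gamma(t_k)$ is uniformly positive definite on $\overline{O_j}$. Hence, for small $\varepsilon_j>0$, the function $a_j=\varepsilon_j\beta_j\circ L_{n_j}$ makes $2^{-j-1}q+a_j$ convex. We also take $\varepsilon_j$ so small that the derivatives of $a_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$. Then $a=\sum_{j\geq1}a_j$ has all the required properties. q.e.d.

The unwanted points of $W(G)$ are removed by a penalty whose infimum is not attained. It is based on the expression $\sqrt{a^2+s^2}-s$, familiar from the classical examples of duality gaps.

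**Lemma 5.** Let $q$ be a strictly convex Lipschitz function on $X$, let $T:X\to Y$ be a bounded linear operator, and let $G=qe+T$. Suppose that $W\subset W(G)$, and that $a,s$ are Lipschitz functions such that:

1. $0\le a\le1$, $a^{-1}(0)=W$, and $s>0$ on $W$;
2. $\frac34q+\alpha a-\beta s$ is convex for all $\alpha\in[0,1]$ and $\beta\in[0,2]$;
3. there are $v_n\in X$ with $G(x+v_n)\to G(x)$ and $s(x+v_n)\to+\infty$ for every $x$.

Put $\varphi=q+\sqrt{a^2+s^2}-s$. Then $F=\varphi e+T$ is Lipschitz and strictly convex, and $W(F)=W$. If $q,a,s$ are $C^\infty$, so is $F$.

**Proof.** Let $\pi=\sqrt{a^2+s^2}-s$. Since $a\ge0$,

$$\pi=\max\{\alpha a-\beta s\mid \alpha\ge0,\ \alpha^2+(1-\beta)^2\le1\}.$$

By condition 2 the function $\frac34q+\pi$ is convex, so $\varphi$ and $F$ are strictly convex. The regularity statements hold because $a^2+s^2>0$ everywhere.

The function $\pi$ is nonnegative and vanishes exactly on $W$. Thus $F\ge G$, with equality on $W$, and therefore $W\subset W(F)$.

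Let $x\notin W$. As $\pi\le1/(2s)$ where $s>0$, condition 3 yields

$$F(x+v_n)\to G(x)=F(x)-\pi(x)e\ll F(x).$$

Hence $v_n\in K(F,x)$ for all large $n$. q.e.d.

## 3. Weakly Closed Sets

We now prove the first main result. The *lineality space* of a nonempty closed convex set $C$ is the closed subspace $L(C)=\{v\mid C+Rv=C\}$. It is trivial when $C$ is bounded. By $\dim C$ we mean the dimension of the affine hull of $C$.

We use the Lindelöf property of separable normed spaces. It implies, in particular, that every family of continuous linear functionals has a countable subfamily with the same common kernel.

**Theorem 1.** Assume that $X$ is a separable normed space and that $C\subset X$ is a closed convex set with more than one point. The following are equivalent.

(a) Every weakly closed subset of $C$ equals $W(F)$ for some continuous convex operator $F:X\to Y$.

(b) $L(C)$ has infinite codimension in $X$, and either $\dim Y=\infty$ or $\dim C<\dim Y$.

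When (b) holds, one can take $F=\varphi e+T$, where $T$ is a bounded linear operator and $\varphi$ is a strictly convex Lipschitz function of class $C^\infty$.

**Proof.** Assume (a). If $\dim Y=m<\infty$ and $\dim C\ge m$, then $C$ contains a sphere of an $m$-dimensional affine subspace. This sphere is weakly closed, which contradicts Lemma 3.

Suppose next that $L(C)$ has finite codimension. Choose distinct $x_0,x_1\in C$ and $\ell\in X^*$ with $\ell(x_1-x_0)=2$. Put

$$L_0=L(C)\cap\ker\ell,\qquad M=L_0+R(x_1-x_0).$$

The set $(x_0+L_0)\cup(x_1+L_0)$ is a weakly closed subset of $C$. It is a translate of $\{x\in M\mid|\ell(x)|=1\}$, which contradicts Lemma 2. So (b) holds.

Now assume (b), and let $W\subset C$ be weakly closed. Adding a constant to $F$ does not change $W(F)$, so we may translate and suppose that $0\in C$.

First we choose functionals $\ell_k\in B_{X^*}$ as in Lemma 4. If $\dim Y=\infty$, cover $X\setminus W$ by countably many basic weak neighbourhoods which miss $W$. Take the functionals defining them, together with a sequence separating the points of $X$.

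If $\dim Y=m<\infty$, then $E=\operatorname{span}C$ has dimension at most $m-1$. Let $\ell_1,\dots,\ell_{m-1}$ separate the points of $E$, and let $\ell_m,\ell_{m+1},\dots$ have common kernel $E$. In the topology generated by the $\ell_k$, the space $E$ is closed and carries its usual topology. Hence $W$ is closed in it.

Next we find a functional $g$ which is bounded below on $C$ and lies outside the linear span of the $\ell_k$. Consider the closed convex set

$$\Gamma=\{g\in B_{X^*}\mid g\ge-1\text{ on }C\}.$$

By the separation theorem, the common kernel of $\Gamma$ is contained in $L(C)$. So $\Gamma$ lies in no finite-dimensional subspace. By convexity, each finite-dimensional subspace meets $\Gamma$ in a relatively closed, nowhere dense set. Since $X^*$ is complete, Baire's theorem gives $g\in\Gamma\setminus\operatorname{span}\{\ell_k\}$.

As $g$ is not a combination of $\ell_1,\dots,\ell_n$, there is $v_n\in X$ with

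$$\ell_1(v_n)=\dots=\ell_n(v_n)=0,\qquad g(v_n)=n .$$

Put $\delta_k=2^{-k}(1+\sum_{n<k}\|v_n\|)^{-1}$. Then $\|v_n\|_0\le2^{-n}$.

Let $q,a,T,G$ be given by Lemma 4, and put $s=g+2$. Condition 1 of Lemma 5 is clear. Condition 2 holds because $s$ is affine and both $q$ and $q/2+a$ are convex. Condition 3 follows from $\|v_n\|_0\to0$ and $s(x+v_n)=s(x)+n$. Lemma 5 provides the required operator. q.e.d.

**Corollary 1.** Let $X$ be an infinite-dimensional normed space, and let $\dim Y=\infty$. Then every compact set $W\subset X$ equals $W(F)$ for a Lipschitz convex operator $F:X\to Y$.

**Proof.** Choose a separable infinite-dimensional closed subspace $X_0\supset W$. Apply Theorem 1 to a ball of $X_0$ centred at $0$ and containing $W$. This gives $F_0=\varphi e+T$ on $X_0$ with $W(F_0)=W$.

Extend $\varphi$ to a Lipschitz convex function on $X$, and extend $T$ by extending the functionals in (3). The resulting operator $F_1$ is Lipschitz and convex. By (1) there is $\mu>0$ such that $F_1(x')\le F_1(x)+\mu\|x-x'\|e$ for all $x,x'$. Put

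$$F=F_1+3\mu\operatorname{dist}(\cdot,X_0)\,e.$$

If $x\notin X_0$, any $x'\in X_0$ with $\|x-x'\|\le2\operatorname{dist}(x,X_0)$ satisfies $F(x')\ll F(x)$. Hence $W(F)=W(F_0)$. q.e.d.

**Corollary 2.** Let $X$ be a separable infinite-dimensional normed space, and let $2\le\dim Y=m<\infty$. A compact metric space is homeomorphic to $W(F)$ for some continuous strictly convex operator $F:X\to Y$ if and only if it embeds in $R^{m-1}$.

**Proof.** For sufficiency, apply Theorem 1 to an $(m-1)$-dimensional subspace. For necessity, the map $\Psi$ of Lemma 3 is injective on $W(F)$ by strict convexity. q.e.d.

**Example.** The mechanism can be seen in a problem with two criteria on $\ell_2$. Put $a(x)=(1-x_1^2)_+$, $s(x)=\sum_{k\ge2}x_k/k$, and

$$\varphi(x)=x_1^2+\sum_{k\ge2}4^{-k}x_k^2+\sqrt{a(x)^2+s(x)^2}-s(x).$$

This function is convex, as in Lemma 5. The weakly efficient points of $F=(\varphi-2x_1,\varphi+2x_1)$ for the cone $R^2_+$ are the minimizers of the functions $\varphi-\xi x_1$, $|\xi|\le2$. The infimum of such a function is $-\xi^2/4$. It is approached by taking $x_1=\xi/2$, $x_k=k^2$ for one large $k$, and all other coordinates zero. It is attained only when $\xi=\pm2$. So $W(F)$ consists of the two points $(\pm1,0,0,\dots)$.

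## 4. Closed Sets in Hilbert Space

For sets which are only norm closed the criterion changes. Indeed, by Lemma 2 the unit sphere is never of the form $W(F)$, although it is bounded. In this section $X$ is an infinite-dimensional Hilbert space, not necessarily separable. We call a nonempty closed convex set *thin* if it contains no ball of a closed affine subspace of finite codimension.

**Lemma 6.** Let $C$ be thin, with $0\in C$. Then there is an orthonormal sequence $(u_k)$ such that

$$\langle u_k,c\rangle\ge-2^{-k-1}(1+\|c\|),\quad\forall c\in C. \tag{4}$$

**Proof.** Let $C_1=C\cap B_X$. Since $c/(1+\|c\|)\in C_1$ for $c\in C$, it suffices to prove the following. For every finite-dimensional subspace $N$ and every $\varepsilon>0$, some unit vector $u\perp N$ satisfies $\langle u,\cdot\rangle\ge-\varepsilon$ on $C_1$.

Suppose this fails for some $N$ and $\varepsilon$. The orthogonal projection of $C_1$ to $N^\perp$ is convex and weakly compact. By the separation theorem it contains the ball of radius $\varepsilon$ in $N^\perp$. Hence $R_+C_1+N=X$.

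Put $M=\operatorname{span}C_1$. Choose $c_1,\dots,c_n\in C_1$ whose span contains $M\cap N$, and let $c=(c_1+\dots+c_n)/(n+1)$. The convex cone $R_+(C_1-c)$ contains $C_1$ and all $\pm c_i$. It therefore contains $R_+C_1+(M\cap N)=M$.

Let $N_1\subset N$ be an algebraic complement of $M$ in $X$. The set $C_1-c+B_{N_1}$ is closed, convex and absorbing, so it contains $\rho B_X$ for some $\rho>0$. Since $M\cap N_1=\{0\}$, we obtain

$$M\cap\rho B_X=(C_1-c)\cap\rho B_X.$$

Thus $M$ is closed and has finite codimension, and $C$ contains a ball of $c+M$. This contradicts thinness. q.e.d.

**Theorem 2.** Assume that $X$ is an infinite-dimensional Hilbert space and that $C\subset X$ is nonempty, closed and convex. The following are equivalent.

(a) Every closed subset of $C$ equals $W(F)$ for a continuous convex operator $F$ from $X$ to some ordered space $Y$ as in Section 2.

(b) $C$ is thin.

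(c) Every closed subset of $C$ equals $W(F)$ for a Lipschitz strictly convex operator $F:X\to R\times X$, where $R\times X$ is ordered by the Lorentz cone $\{(t,x)\mid t\ge\|x\|\}$.

**Proof.** Clearly (c) implies (a). A set which is not thin contains a sphere of a closed affine subspace of finite codimension. So (a) implies (b) by Lemma 2.

Assume (b). We may suppose that $0\in C$. Let $W\subset C$ be closed, take $(u_k)$ from Lemma 6, and put

$$p_k=(u_{2k-1}+u_{2k})/\sqrt2,\qquad d_k=(u_{2k-1}-u_{2k})/\sqrt2 .$$

Numbers $\alpha,\beta\ge-\varepsilon$ satisfy $|\alpha-\beta|\le\alpha+\beta+2\varepsilon$. Hence (4) gives

$$|\langle d_k,c\rangle|\le|\langle p_k,c\rangle|+2^{-k}(1+\|c\|),\quad\forall c\in C .$$

Define an injective bounded operator $A$ on $X$ by $Ad_k=4^{-k}d_k$, and $Ax=x$ for $x$ orthogonal to all $d_k$. Let $P_j$ and $D_j$ be the orthogonal projections onto the closed spans of $\{p_k\}_{k\ge j}$ and $\{d_k\}_{k\ge j}$, respectively. Since $P_jA=P_j$, we get

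$$\|D_jc\|\le\|P_jAc\|+\tfrac23\,2^{1-j}(1+\|c\|),\quad\forall c\in C. \tag{5}$$

Together with $\|c-D_1c\|\le\|Ac\|$, the case $j=1$ yields

$$\|c\|\le6\|Ac\|+2,\quad\forall c\in C. \tag{6}$$

Let $E$ be the closure of $A(W)$. We claim that $A^{-1}(E)=W$. Suppose that $c_n\in W$ and $Ac_n\to Ax$. For each $j$ we have $c_n-D_jc_n\to x-D_jx$, by the definition of $A$. The sequence $(c_n)$ is bounded by (6). So (5) shows that $\limsup_n\|D_jc_n\|\to0$ as $j\to\infty$. Hence $c_n\to x$, and $x\in W$.

Let $\psi(u)=\sqrt{1+\|u\|^2}$, and let $\lambda_v(u)=(1+\langle u,v\rangle)/\psi(v)$ be its tangent function at $v$. Put

$$\theta(v)=\min\Big\{1,\ \inf_{u\in E}(\psi(u)-\lambda_v(u))\Big\},\qquad \tilde\psi=\sup_{v\in X}\,(\lambda_v+\theta(v)).$$

The function $\tilde\psi$ is convex and Lipschitz. It satisfies $\psi\le\tilde\psi\le\psi+1$, and $\tilde\psi=\psi$ on $E$. The Hessian of $\psi$ is at least $\psi^{-3}$ times the identity. So the convex function $\psi-\lambda_v$ has a positive infimum outside every ball centred at $v$. For $v\notin E$ this gives $\theta(v)>0$, and therefore $\tilde\psi(v)>\psi(v)$.

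We apply Lemma 5 with $e=(1,0)$, $Tx=(0,-Ax)$, $q=\psi\circ A$, and

$$a=\tfrac14(\tilde\psi-\psi)\circ A,\qquad s=\tfrac14q+\langle g,\cdot\rangle,\qquad g=\tfrac1{64}\sum_k2^{-k}d_k .$$

Every $w\in X$ minimizes $q-\langle Aw/q(w),A\,\cdot\rangle$. This function is the composition of $G=qe+T$ with an element of $\Lambda$, so $W(G)=X$.

We have $a^{-1}(0)=A^{-1}(E)=W$. By (6), $\|c\|\le8q(c)$ on $C$, so $s\ge q/8>0$ there. This is condition 1. Condition 2 follows from

$$\tfrac34q+\alpha a-\beta s=\tfrac14(3-\alpha-\beta)\,q+\tfrac14\alpha\,\tilde\psi\circ A-\beta\langle g,\cdot\rangle .$$

Condition 3 holds with $v_n=3^nd_n$, since $Av_n\to0$ and $\langle g,v_n\rangle\to+\infty$. This proves (c). q.e.d.

**Corollary 3.** Every closed subset of the positive cone of $\ell_2$ is the weakly efficient set of a Lipschitz strictly convex operator $\ell_2\to R\times\ell_2$ for the Lorentz cone. Up to homeomorphism, the weakly efficient sets of such operators are exactly the separable completely metrizable spaces.

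**Proof.** Suppose that the positive cone contains a ball of $c+M$ centred at $c$. Then a ball of $M$ lies in the compact order interval $[-c,c]$, so $\dim M<\infty$. Hence the cone is thin.

Every separable completely metrizable space is homeomorphic to a closed subset of the countable product of lines [10, Theorem 4.17]. This product is homeomorphic to $\ell_2$ [11]. It remains to apply Theorem 2 to an infinite-dimensional closed subspace of infinite codimension. Conversely, every $W(F)$ is closed in $\ell_2$. q.e.d.

## 5. Coercive Operators

The decrease directions found in Lemma 5 lead to distant points. We now ask whether coercivity removes the phenomenon.

**Definition 3.** An operator $F:X\to Y$ is *coercive* if $\{x\mid F(x)\le y\}$ is bounded for every $y\in Y$.

**Theorem 3.** Assume that $X$ is a separable Banach space and that $C\subset X$ is a compact convex set with more than one point. The following are equivalent.

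(a) Every closed subset of $C$ equals $W(F)$ for a coercive continuous convex operator $F:X\to Y$.

(b) $X$ is not reflexive, and either $\dim Y=\infty$ or $\dim C<\dim Y$.

When (b) holds, $F$ can be taken Lipschitz and strictly convex.

**Proof.** Assume (a). The condition on dimensions follows from Lemma 3. To exclude reflexivity we use the usual scalarization argument for connectedness (compare [4]).

Suppose that $X$ is reflexive, that $F$ is coercive, continuous and convex, and that $W(F)=\{w_1,w_2\}$ with $w_1\ne w_2$. For $y\in Y$ put

$$f_y(x)=\min\{t\mid F(x)\le y+te\}.$$

This function is continuous in $(x,y)$ and convex in $x$, and its sublevel sets in $X$ are bounded. Its minimizers form a nonempty convex subset of $W(F)$. So exactly one of $w_1,w_2$ minimizes $f_y$, and $f_y(w_1)-f_y(w_2)$ never vanishes. But $w_i$ minimizes $f_y$ when $y=F(w_i)$. Hence this continuous function of $y$ changes sign, a contradiction.

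Now assume (b), and let $W\subset C$ be closed. We may suppose that $0\in C$. Choose $x^{**}\in X^{**}\setminus X$ of norm one, and let $d=\operatorname{dist}(x^{**},X)>0$. Take increasing finite-dimensional subspaces $E_j$ with dense union in $X$. The restriction of $x^{**}$ to $E_j^\perp$ has norm $\operatorname{dist}(x^{**},E_j)\ge d$. So there are $g_j\in E_j^\perp$ with

$$x^{**}(g_j)=1,\qquad\|g_j\|\le2/d .$$

Then $g_j\to0$ pointwise on $X$. Since $C$ is compact, $\kappa_j=\max_C|g_j|\to0$.

For every finite-dimensional $E\subset X$, the common kernel in $X$ of $E^\perp\cap\ker x^{**}$ is $(E+Rx^{**})\cap X=E$. We can therefore choose functionals $\ell_k\in B_{X^*}\cap\ker x^{**}$ which separate the points of $X$. If $\dim Y=m<\infty$, we arrange, as in Theorem 1, that $\ell_k$ vanishes on $E=\operatorname{span}C$ for $k\ge m$. The compact set $W$ is closed in the Hausdorff topology generated by the $\ell_k$.

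Apply Lemma 4 with $\delta_k=2^{-k}$ to obtain $q,a,T,G$. By (1), with $\mu=1+1/r$,

$$G(c)\le G(x)+\mu\|x-c\|_0\,e,\quad\forall x,c\in X. \tag{7}$$

Put $\rho(x)=\min_{c\in C}\|x-c\|_0$ and $R_0=1+\max_{c\in C}\|c\|$. Define

$$\pi(x)=\sum_{j\ge1}2^{-j}\big(a(x)-g_j(x)-\kappa_j\big)_++(\|x\|-R_0)_+,\qquad F=G+(\mu\rho+\pi)e .$$

Each function

$$q/2+(a-g_j-\kappa_j)_+=\max\{q/2,\ q/2+a-g_j-\kappa_j\}$$

is convex. So $q/2+\pi$ is convex, and $F$ is strictly convex. It is also Lipschitz. With $b$ from Lemma 4 we have $b(F(x))\ge\|x\|-R_0$, so $F$ is coercive.

Both $\rho$ and $\pi$ are nonnegative and vanish on $W$. Since $W\subset W(G)$, it follows that $W\subset W(F)$.

Let $x\notin W$. Then $\pi(x)>0$, because $a(x)>0$ and $g_j(x)+\kappa_j\to0$. Choose $c\in C$ with $\|x-c\|_0=\rho(x)$. By Goldstine's theorem there is a net $z_i\in B_X$ converging weak* to $x^{**}$. Then $\ell_k(z_i)\to0$ for each $k$, and $g_j(z_i)\to1$ for each $j$. The series below have uniformly small tails, so

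$$\rho(c+z_i)\le\|z_i\|_0\to0,\qquad \pi(c+z_i)\le\sum_j2^{-j}(1-g_j(z_i))_+\to0 .$$

Using (7), we conclude that

$$F(c+z_i)\to G(c)\le G(x)+\mu\rho(x)e=F(x)-\pi(x)e\ll F(x).$$

Hence $x\notin W(F)$, and $W(F)=W$. q.e.d.

**Remark.** By (1), every Lipschitz operator is $K$-bounded from above in the sense of [8]. Theorems 1 and 3 allow $Y$ to be weakly complete, and the range in Theorem 2(c) is a Hilbert space. All the phenomena above therefore occur under the hypotheses of [8], where the cone of decrease directions is given by directional derivatives.

## 6. Conclusions

When both spaces are infinite-dimensional, convexity places no restriction on a compact set of points without decrease directions, whatever the closed normal ordering cone with nonempty interior. With $m$ criteria on a separable infinite-dimensional space, the same freedom is available in subspaces of dimension $m-1$, and not in those of dimension $m$. On separable Banach spaces, coercivity removes this freedom exactly in the reflexive case.

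Our theorems decide when all weakly closed, or all closed, subsets of a given convex set occur. They do not describe the individual weakly efficient sets whose closed convex hulls fail the criteria. In particular, they do not characterize weakly efficient sets in $R^n$. We also leave open the analogue of Theorem 2 outside Hilbert space.
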